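# Right Likelihood, Wrong Cutoff: Profile Intervals for Spatial Associations with Binary Data and a Lipschitz Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression coefficient can summarize a spatial association even when the logistic model is false. Recent work gives confidence intervals for such a coefficient when the response probability is $L$-Lipschitz in space, and asks whether profile likelihood can be adapted to this problem. We answer the question for the direct adaptation, which profiles the Bernoulli likelihood over all $L$-Lipschitz surfaces and uses a deterministic cutoff. We assume $N$ uniformly sampled training locations in a cube, finitely many fixed interior targets, and true probabilities in $[1/4,3/4]$. In the plane, the smallest valid cutoff is $N^{1/5}$ up to logarithmic factors, so the usual $\chi^2$ cutoff can have limiting coverage zero. At every surface with Lipschitz constant below $L$, the corrected interval has width $N^{-1/5+o(1)}$, compared with $N^{-1/4}$ for the existing interval. If uniform coverage is required only over Lipschitz constants at most a fixed $L_0\in(0,L)$, the smallest valid cutoff has exact order $\log N$. In every dimension above two, we determine both cutoffs up to constant factors.

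## 1 Introduction

Suppose an agency records whether each of $N$ wells is contaminated, and wants to know how contamination varies with fertilizer use across a list of towns. A logistic coefficient fitted at the towns is a natural summary. Burt, Berlinghieri and Broderick (2025) construct asymptotically conservative intervals for this coefficient when the contamination probability is Lipschitz in space. They impute by nearest neighbors, linearize, and add a worst-case bias bound. They suggest that power might be improved, and their Appendix B asks whether their methods can be adapted to profile likelihood (Venzon and Moolgavkar, 1988).

There is a direct candidate. Maximize the Bernoulli likelihood over all Lipschitz surfaces, and report the coefficients of all surfaces that come within a cutoff of the maximum. This likelihood is correctly specified, and the procedure needs no neighbor count, variance estimate or linearization. A constant cutoff works for regular semiparametric problems (Murphy and van der Vaart, 2000) and for the value of a monotone function (Banerjee and Wellner, 2001). On the other hand, Batlle et al. (2023) show that the $\chi^2$ cutoff can fail in Gaussian models with positivity constraints.

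The closest work on Lipschitz constraints concerns estimation. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over large classes. Schmidt-Hieber and Zamolodtchikov (2022) obtain local rates for Lipschitz least squares on the line. Two recent preprints show that Lipschitz least squares misses the minimax rate in higher dimensions, in worst-case risk (arXiv:2612.35456) and in supremum norm (arXiv:2612.09358). We therefore claim no novelty for the suboptimality of the fitted surface. Its error does not determine the cutoff, however. Correcting the fit at one target can force a change over a region of fixed size, and the cutoff must pay for that change.

In the present work, we find the cutoff for binary responses at uniformly sampled locations in dimension $d\ge2$, for any fixed interior targets and full-rank covariates. The answer depends on whether the true surface may attain the Lipschitz bound $L$ used in fitting. The table gives the orders. Widths are evaluated at surfaces with Lipschitz constant below $L$.

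| Interval | Cutoff, $d=2$ | Width, $d=2$ | Cutoff, $d\ge3$ | Width, $d\ge3$ |
|---|---|---|---|---|
| Profile, valid up to slope $L$ | $N^{1/5+o(1)}$ | $N^{-1/5+o(1)}$ | $N^{\frac{3d-5}{3d-1}}$ | $N^{-\frac{4}{(3d-1)(d+2)}}$ |
| Profile, uniformly valid up to slope $L_0\in(0,L)$ | $\log N$ | $(\log N/N)^{1/4}$ | $N^{\frac{d-2}{2d}}$ | $N^{-\frac1{2d}}$ |
| Burt et al. (2025) | none | $N^{-1/4}$ | none | $N^{-\frac1{d+2}}$ |

In this setting, direct profiling cannot improve on the nearest-neighbor interval. With a $\chi^2$ cutoff it is invalid, and with a cutoff valid over the full class it is polynomially wider.

## 2 Setup and Background

We work in a special case of the setting of Burt et al. (2025), with the sampling design of their simulations.

### 2.1 Data-Generating Process

**Assumption 1.** The spatial domain $\mathcal S\subset\mathbb R^d$ is a closed cube, with $d\ge2$. The training locations $S_1,\dots,S_N$ are independent and uniform on $\mathcal S$. The targets $S_1^\star,\dots,S_M^\star$ are fixed, distinct interior points.

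Let $\mathcal F_L$ be the set of $L$-Lipschitz functions $\mathcal S\to[1/4,3/4]$, with the supremum metric.

**Assumption 2.** Given the locations, the responses $Y_n\sim\mathrm{Bernoulli}(f(S_n))$ are independent, where $f\in\mathcal F_L$ and $L>0$ is known.

### 2.2 Model and Estimand

**Assumption 3.** The fixed target covariate matrix $X^\star\in\mathbb R^{M\times P}$ has full column rank.

For $A\in(0,1)^M$, let
$$\tau(A)=\arg\max_{\beta\in\mathbb R^P}\sum_{m=1}^M\Big[A_mX_m^{\star\mathrm T}\beta-\log\big(1+e^{X_m^{\star\mathrm T}\beta}\big)\Big].$$
The maximizer exists and is unique. By the implicit function theorem, $\tau$ is real-analytic. The gradient of its $p$th coordinate is $w(A)=X^\star H^{-1}e_p\ne0$, where $H$ is the negative Hessian at the maximizer.

Fix $p$ and write $\beta(g)=\tau_p(g(S_1^\star),\dots,g(S_M^\star))$. The estimand of Burt et al. (2025) is $\beta(f)$.

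## 3 Profile Likelihood Under a Lipschitz Constraint

Let $\mathcal G$ be the set of $L$-Lipschitz functions $\mathcal S\to[0,1]$. Define the log-likelihood and the *deficit* of $g$ by
$$\ell(g)=\sum_{n=1}^N\big[Y_n\log g(S_n)+(1-Y_n)\log(1-g(S_n))\big],\qquad \Delta(g)=\max_{\mathcal G}\ell-\ell(g).$$
Let $\hat g$ be the pointwise largest maximizer. Put $\hat\beta=\beta(\hat g)$, or $0$ if this is undefined.

**Definition 1 (Profile Interval).** The profile deviance and the interval with cutoff $c_N$ are
$$D_N(b)=2\inf\{\Delta(g):g\in\mathcal G,\ \beta(g)=b\},\qquad I_N(c_N)=\{b:D_N(b)\le c_N\}.$$
The infimum is over $g$ with values in $(0,1)$ at the targets.

The set $I_N(c_N)$ is an interval because $\ell$ is concave and $\beta$ is continuous. It covers the estimand exactly when $D_N(\beta(f))\le c_N$. Assumptions 1–3 are in force in all results below.

### 3.1 When the Lipschitz Bound May Be Attained

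For $d\ge3$, set $\underline Q_N=\overline Q_N=N^{(3d-5)/(3d-1)}$. For $d=2$, set
$$\underline Q_N=N^{1/5}(\log N)^{-3},\qquad \overline Q_N=N^{1/5}(\log N)^{8/5}.$$

**Theorem 1.** There are constants $c,C>0$ and a surface $f^\circ\in\mathcal F_L$, none depending on $N$, such that:

(a) $\inf_{f\in\mathcal F_L}\mathbb P_f\big(D_N(\beta(f))\le C\overline Q_N\big)\to1$;

(b) $\mathbb P_{f^\circ}\big(D_N(\beta(f^\circ))\ge c\underline Q_N\big)\to1$.

The surface $f^\circ$ has a conical peak or valley of slope $L$ at each target. At this surface, every cutoff $o(\underline Q_N)$ gives coverage tending to zero. The proof is in Appendix B.

**Intuition for the Exponent.** Take $d=2$ and $L=1$. Reducing the slope of a cone by $\varepsilon$ makes room for bumps of height $h$, radial length $h/\varepsilon$ and width $h/\sqrt\varepsilon$. With one observation per bump, $h=N^{-1/2}\varepsilon^{3/4}$. Fitting the noise then gains $N^{1/2}\varepsilon^{3/4}$ in log-likelihood, while the wrong slope costs $N\varepsilon^2$. These balance at $\varepsilon=N^{-2/5}$, where both equal $N^{1/5}$. Pinning the tip of the cone at its true height forfeits part of this gain.

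### 3.2 When the Lipschitz Bound Is Conservative

One might hope to recover a constant cutoff by fitting with a generous $L$. Define
$$q_N=\begin{cases}\log N,&d=2,\\ N^{(d-2)/(2d)},&d\ge3,\end{cases}\qquad r_N=(q_N/N)^{1/(d+2)}.$$

**Theorem 2.** Fix $0<L_0<L$ and $\epsilon>0$.

(a) There is $C$ such that, for all large $N$ and all $f\in\mathcal F_{L_0}$, we have $\mathbb P_f(D_N(\beta(f))\le Cq_N)\ge1-\epsilon$.

(b) For each nonempty open $\mathcal U\subset\mathcal F_{L_0}$ there is $c>0$ such that, for every large $N$, some $f\in\mathcal U$ satisfies
$$\mathbb P_f\big(D_N(\beta(f))\ge cq_N\ \text{ and }\ |\hat\beta-\beta(f)|>cr_N\big)\ge1-\epsilon.$$

(c) If $c_N=o(q_N)$ is deterministic, then $\liminf_N\mathbb P_f(\beta(f)\in I_N(c_N))=0$ for every $f$ in a dense $G_\delta$ subset of $\mathcal F_{L_0}$.

The $\chi^2$ interval therefore fails at a generic fixed surface, however small $L_0/L$ is. Part (b) also limits data-dependent cutoffs. Any uniformly valid interval that contains $\hat\beta$ has worst-case width at least of order $r_N$. We prove Theorem 2 in Appendices C and D.

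### 3.3 Width of the Corrected Intervals

**Theorem 3.** Fix $L_0<L$ and deterministic cutoffs with $\liminf c_N/q_N>0$ and $c_N=o(N)$. For each $\epsilon>0$ there is $C$ such that, for all large $N$ and all $f\in\mathcal F_{L_0}$, with probability at least $1-\epsilon$,
$$C^{-1}(c_N/N)^{1/(d+2)}\le|I_N(c_N)|\le C(c_N/N)^{1/(d+2)}.$$

The proof is in Appendix C. Suppose deterministic cutoffs give asymptotic coverage at each fixed $f\in\mathcal F_L$. Theorem 1(b) forces $c_N\ge c\underline Q_N$ eventually, and width increases with the cutoff. In the plane, the width is then at least of order $N^{-1/5}(\log N)^{-3/4}$, even when $f\equiv1/2$. The cutoff in Theorem 1(a) attains this width up to logarithms.

**Comparison with Nearest Neighbors.** The rule of Burt et al. (2025) keeps its $k_N$ neighbors within distance $O(k_N^{-1/2})$ of each target. Both terms in their half-width are therefore $O_P(k_N^{-1/2})$. Under Assumption 1, $k_N\asymp N^{2/(d+2)}$, which gives the last row of the table.

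## 4 Discussion

For binary responses at uniformly sampled locations, direct profiling over a Lipschitz class needs a diverging cutoff in every dimension $d\ge2$. Enlarging the fitted class helps. In the plane, inflating $L$ by any fixed factor reduces the width of a valid interval from $N^{-1/5+o(1)}$ to $(\log N/N)^{1/4}$, although this is still wider than the nearest-neighbor interval.

Our results are asymptotic, and Theorem 1 leaves a logarithmic gap in the plane. We do not treat count responses, or profile likelihoods with additional smoothing or penalties.

## References

- Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4.
- Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.*, 29.
- Batlle, P., Patil, P., Stanley, M., Owhadi, H., and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: Resolving the Burrus conjecture. arXiv:2310.02461.
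- Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97.
- Bobkov, S. G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 31.
- Burt, D. R., Berlinghieri, R., and Broderick, T. (2025). Wrong model, right uncertainty: Spatial associations for discrete data with misspecification. arXiv:2509.01776.
- Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete*, 61.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.
- Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.*, 95.
- Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 79.
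- Schmidt-Hieber, J. and Zamolodtchikov, P. (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.
- Venzon, D. J. and Moolgavkar, S. H. (1988). A method for computing profile-likelihood-based confidence intervals. *Appl. Statist.*, 37.
- Risk and bias of least squares in convex and Lipschitz regression (2026). arXiv:2612.35456.
- Sup-norm convergence rates of nonparametric least squares estimators via local perturbations (2026). arXiv:2612.09358.

## A Preliminary Results

Rescale space so that $L=1$. Constants $c,C$ may depend on the fixed quantities in each statement, but not on $N$. All claims are for large $N$. Write $r=r_N$, and let $B(x,R)$ denote a closed ball. Put
$$\lambda=\begin{cases}\log N,&d=2,\\1,&d\ge3,\end{cases}\qquad\Lambda=\lambda N^{1-1/d},\qquad b_N=(\log^2N/N)^{1/d},$$
$$\xi_n=\frac{Y_n-f(S_n)}{f(S_n)(1-f(S_n))},\qquad Z(v)=\sum_n\xi_nv(S_n),\qquad\|v\|_N^2=\sum_nv(S_n)^2.$$
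Then $\mathbb E[\xi_n\mid S_n]=0$ and $1\le|\xi_n|\le4$.

Each summand of $\ell$ has derivative $\xi_n$ at $f(S_n)$. Its second derivative is at most $-1$ everywhere and is bounded on $[1/8,7/8]$. This gives three inequalities. If $g'$ lies pointwise between $f$ and $g$, then
$$\ell(g)\le\ell(g')+Z(g-g')-\tfrac12\|g-g'\|_N^2.\tag{A.1}$$
For $g\in\mathcal G$,
$$\Delta(g)\ge\tfrac12\|g-\hat g\|_N^2.\tag{A.2}$$
If $g$ and $g'$ lie in $[1/8,7/8]$ wherever they differ, then
$$\ell(g')\ge\ell(g)+Z(g'-g)-C\sum_n\big[|g'-g|\,(|g-f|+|g'-f|)\big](S_n).\tag{A.3}$$

Let $W_x(R)$ be the supremum of $Z(v)$ over 1-Lipschitz $v$ on $\mathcal S$ that satisfy $|v|\le R$ and vanish outside $B(x,R)$. Fix a smooth probability density $\varrho$ supported in the unit ball, and let $P_h$ be convolution with $h^{-d}\varrho(\cdot/h)$. A tilde denotes a Fourier transform. The next proof uses the Fourier smoothing method of Bobkov and Ledoux (2021).

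**Lemma A.1.** For $R\ge r$ in a bounded range, $\mathbb EW_x(R)\le CNr^2R^d$.

*Proof.* Extend $v$ to $\mathbb R^d$ by composing with the projection onto $\mathcal S$ and multiplying by $(1-\mathrm{dist}(\cdot,\mathcal S)/R)_+$. The extension is 2-Lipschitz and supported in $B(x,2R)$. With $h=N^{-1/d}\le r^2$, we have $\mathbb E\sup_v|Z(v-P_hv)|\le CNR^dh$.

The measure $\nu=\sum_{S_n\in B(x,3R)}\xi_n\delta_{S_n}$ satisfies $\mathbb E|\tilde\nu(\omega)|^2\le CNR^d$. Also $\int(R^{-2}+|\omega|^2)|\tilde v|^2\le CR^d$. Parseval's identity and Cauchy–Schwarz give
$$\mathbb E\sup_v|Z(P_hv)|\le C\sqrt N\,R^d\Big(\int\frac{|\tilde\varrho(h\omega)|^2}{R^{-2}+|\omega|^2}\,d\omega\Big)^{1/2}.$$
The integral is $O(\log N)$ for $d=2$ and $O(h^{2-d})$ for $d\ge3$. ∎

**Lemma A.2.** For each $f\in\mathcal F_1$, the following hold on an event $\mathcal E$ of probability at least $1-N^{-2}$.

1. Every ball of radius $R\ge b_N$ contains at most $CNR^d$ training locations.
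2. Every 2-Lipschitz $v$ with $|v|\le1$ satisfies
$$\|v\|_N^2\ge cN\int_{\mathcal S}(|v|-Cb_N)_+^2,\qquad\|v\|_\infty\le C(\|v\|_N^2/N)^{1/(d+2)}+Cb_N.\tag{A.4}$$
3. Every $g\in\mathcal G$ with $\ell(g)\ge\ell(f)-\Lambda$ satisfies $\|g-f\|_\infty\le N^{-1/(2d(d+2))}$.

*Proof.* Partition $\mathcal S$ into cubes with side of order $b_N$. By Chernoff's bound, all counts are within a factor of two of their means with probability at least $1-N^{-3}$. This gives item 1 and the first inequality in (A.4). The second follows because $|v|\ge\|v\|_\infty/2$ within distance $\|v\|_\infty/4$ of a maximizer of $|v|$.

Lemma A.1 with a large fixed $R$, together with the bounded differences inequality, gives $\sup_{g\in\mathcal G}Z(g-f)\le C\Lambda$ with probability at least $1-N^{-3}$. For $g$ as in item 3, (A.1) then gives $\|g-f\|_N^2\le C\Lambda$. Now apply (A.4). ∎

We work on $\mathcal E$ below, except when taking expectations.

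## B Proof of Theorem 1

### B.1 Noise Near a Cone

Place a target at the origin. Write $\theta(s)=s/|s|$ and $B(R)=B(0,R)$, and set
$$\gamma=\frac{d+1}{2d},\qquad a=(\Lambda/N)^{1/(2-\gamma)}.$$
Then $\Lambda a^\gamma=Na^2=\overline Q_N$. Also $Na^d\ge N^c$, so $b_N=o(a)$.

Let $\mathcal K$ be the set of $v:\mathcal S\to[0,1]$ for which $v+|\cdot|$ is 1-Lipschitz. It is closed under $v\mapsto(v-t)_+$ and $v\mapsto v\wedge t$ for $t\geq0$. Whenever $v+|\cdot|$ is 1-Lipschitz and $0<|s|<|s'|$,
$$v(s')-v(s)\le|s'-s|-(|s'|-|s|)\le\frac{|s||s'|\,|\theta(s)-\theta(s')|^2}{2(|s'|-|s|)}.\tag{B.1}$$
In particular, $v$ is nonincreasing along rays.

For each power of two $t\in[a,1]$, we cover $\mathcal S$ by a family $\mathcal T_t$ of disjoint cells. The first cell is $T=B(t)$, with radius $R_T=t$. For $R=2t,4t,\dots$, until $\mathcal S$ is covered, split the unit sphere into the Voronoi regions $U$ of a maximal $c_0\sqrt{t/R}$-separated set. Here $c_0$ is a small constant. Take the cells
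$$T=\{s:R/2<|s|\le R,\ \theta(s)\in U\},\qquad R_T=R.$$
Every cell has volume $|T|\asymp R_T^d(t/R_T)^{(d-1)/2}$.

**Lemma B.1.** With probability tending to one, uniformly over $f\in\mathcal F_1$,
$$|Z(v1_T)|\le C\Lambda|T|(t/R_T)^\gamma$$
for all $t$, all $T\in\mathcal T_t$ and all $v\in\mathcal K$ with $v\le t$. The sum of these bounds over cells with $R_T\le R$ is at most $C\Lambda R^{d-\gamma}t^\gamma$.

*Proof.* Fix $T$ and put $R=R_T$, $\varepsilon=t/R$ and $n=N|T|\ge cNa^d$. Extend $v+|\cdot|$ to a 1-Lipschitz function on $\mathbb R^d$, and truncate the resulting $v$ to $[0,t]$. On $B(R)$, define
$$\bar v(s)=v(s)+\varepsilon(R-|s|)\in[0,2t].$$
The added term is $\bar v$ for $v=0$, so it suffices to bound $Z(\bar v1_T)$.

By (B.1), $\bar v(s)\ge\bar v(s')$ whenever $|s'|-|s|\ge R|\theta(s)-\theta(s')|/\sqrt\varepsilon$. Each superlevel set of $\bar v$ therefore has the form $\{|s|<R\,\Gamma(\theta(s))\}$, where $\Gamma$ is $\varepsilon^{-1/2}$-Lipschitz with values in $[0,1]$. Here we ignore points with $|s|\in\{0,R\}$, which almost surely carry no data.

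We chain over these sets, as in Dudley (1982). The directions in $T$ have diameter $O(\sqrt\varepsilon)$. On these directions, the functions $\Gamma$ have a $2^{-j}$-net in supremum norm of log-cardinality at most $C2^{j(d-1)}$ (Kolmogorov and Tikhomirov, 1959). Successive approximating sets differ within $T$ by volume at most $C2^{-j}|T|$.

Put $H_j=2^{j(d-1)}+\log N$, and stop at $2^J\asymp n^{1/d}$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-3}$:

- every increment of $Z$ at level $j\le J$ is at most $C(\sqrt{n2^{-j}H_j}+H_j)$ in absolute value;
- the band of half-width $2^{-J}$ about each function in the last net contains at most $C(n2^{-J}+H_J)$ observations in $T$.

Since $n$ grows polynomially in $N$, these bounds sum to at most $C\lambda n^{1-1/d}$. Integrating over the levels of $\bar v$ gives
$$|Z(\bar v1_T)|\le Ct\lambda(N|T|)^{1-1/d}\le C\Lambda|T|\varepsilon^\gamma.$$
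There are $O(N)$ cells in total, so a union bound proves the first claim. The second is a geometric sum over radii. ∎

### B.2 The Upper Bound

**Lemma B.2.** On the events of Lemmas A.2 and B.1, every $v\in\mathcal K$ satisfies $|Z(v)|-\frac12\|v\|_N^2\le CNa^2$.

*Proof.* Let $t_0\in[a,2a)$ be a power of two. Summing over powers of two, we have
$$v=v\wedge t_0+\sum_{t_0\le t\le1}v_t,\qquad v_t=(v-t)_+\wedge t.$$
Lemma B.1 gives $|Z(v\wedge t_0)|\le C\Lambda a^\gamma$.

Call $T\in\mathcal T_t$ *active* if $v>t$ somewhere on $T\cap\mathcal S$. Only active cells contribute to $Z(v_t)$. For the ball cell put $T'=B(c_0t)$, and for any other cell put $T'=\frac14T$.

If $c_0$ is small and $T$ is active, then $T'\subset\mathcal S$, because $\mathcal S$ is convex and contains a ball about the origin. Moreover $v>t/2$ on $T'$. For the ball cell this holds because $v(0)>t$, and for the others it follows from (B.1). For fixed $t$, the sets $T'$ cover each point at most twice. Hence (A.4) gives
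$$\tfrac12\|v\|_N^2\ge cN\sum_tt^2|\{v>t/2\}|\ge cN\sum_t\sum_{T\text{ active}}t^2|T|.$$

An active cell thus makes a net contribution of at most $|T|\big(C\Lambda(t/R_T)^\gamma-cNt^2\big)$. This is negative unless $R_T\le C(a/t)^{(2-\gamma)/\gamma}$. The remaining cells contribute at most
$$C\Lambda\sum_{t\ge t_0}t^\gamma(a/t)^{(2-\gamma)(d-\gamma)/\gamma}\le C\Lambda a^\gamma,$$
because $(2-\gamma)(d-\gamma)>1>\gamma^2$. ∎

*Proof of Theorem 1(a).* Start from $g=\hat g$. For each target $x$ in turn, replace $g$ by $g\wedge(f(x)+|\cdot-x|)$ and then by $g\vee(f(x)-|\cdot-x|)$. Each step stays in $\mathcal G$ and moves $g$ toward $f$, by a function in the class $\mathcal K$ centered at $x$. By (A.1) and Lemma B.2, each step loses at most $CNa^2$ in log-likelihood. After $2M$ steps, $g$ equals $f$ at every target. ∎

### B.3 The Lower Bound

**Proposition B.3.** Let $R_0\le1/8$ be a fixed power of two with $B(R_0)\subset\mathcal S$. Suppose $f\in\mathcal F_1$ satisfies $f(s)=f(0)+|s|$ on $B(R_0)$. With probability tending to one, every $g\in\mathcal G$ with $g(0)\le f(0)$ has $\Delta(g)\ge c\underline Q_N$.

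*Proof.* Work on the event of Lemma B.1. Let $g_0$ maximize $\ell$ over $\mathcal G$ subject to $g(0)\le f(0)$, and put $u(s)=f(0)+|s|-g_0(s)$. Then $u\ge0$, and $-u$ satisfies (B.1). Since $\ell(g_0)\ge\ell(f)$, we have $u\le N^{-1/(2d(d+2))}$ on $B(R_0)$.

We use the following observation twice. If $u'\ge0$ and $|\cdot|-u'$ is 1-Lipschitz, then $t-u'\wedge t\in\mathcal K$. The constant $t$ is also in $\mathcal K$, so Lemma B.1 applies to $u'\wedge t$ with twice the constant. Such functions $u'$ are closed under minima.

*Step 1: $u\le Ka$ on $B(R_0/4)$, for a constant $K\geq1$.* Let
$$U(\rho)=\max_{B(\rho)}u,\qquad\delta(\rho)=(R_0/2-\rho)/4,\qquad k=4d(d+2).$$
Choose $\rho\in[R_0/4,R_0/2]$ to maximize $\delta(\rho)^kU(\rho)$, and write $\delta=\delta(\rho)$ and $H=U(\rho)$. It suffices to prove $\delta^kH\le Ca$.

We may assume $\delta^kH>a$. Then $H>a$ and $\delta\ge N^{-1/k}>\max_{B(R_0)}u$. Maximality gives $U(\rho+2\delta)\le2^kH$. Let $t$ be the smallest power of two that is at least $2^kH$.

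Choose a unit vector $\theta_1$ with $u(\rho\theta_1)=H$, and set
$$s_1=(\rho+\delta)\theta_1,\qquad z(s)=|s|+|s-s_1|-|s_1|,\qquad v=(u-z)_+1_{B(R_0)}.$$
We have $z(s)\ge2(|s|-|s_1|)$ and $z(s)\ge|s||\theta(s)-\theta_1|^2/2$. The first bound shows that $v$ vanishes outside $B(\rho+2\delta)$. The second shows that $\{v>0\}$ meets $O(1)$ cells of $\mathcal T_t$ at each radius. On $B(R_0)$ we have $v=u\wedge t-u\wedge z\wedge t$. Therefore
$$|Z(v)|\le C\Lambda\sum_{R}R^d(t/R)^{\gamma+(d-1)/2}\le C\Lambda H^{\gamma+(d-1)/2},$$
where the sum is over dyadic $R\in[t,R_0]$.

Suppose $\rho+\delta/3\le|s|\le\rho+2\delta/3$ and $|\theta(s)-\theta_1|^2\le c\delta H$. Then (B.1) gives $u(s)\ge3H/4$ and $z(s)\le H/4$. By (A.4),
$$\|v\|_N^2\ge cNH^{2+(d-1)/2}\delta^{(d+1)/2}.$$

On $B(R_0)$, we have $g_0+v=g_0\vee(f(s_1)-|\cdot-s_1|)$. So $g_0+v$ is admissible for the constrained problem and lies between $g_0$ and $f$. Optimality and (A.1) give $\frac12\|v\|_N^2\le|Z(v)|$. Combining the last two displays yields
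$$H^{2-\gamma}\le Ca^{2-\gamma}\delta^{-(d+1)/2},$$
and hence $\delta^kH\le Ca$.

*Step 2: flatten the tip.* We will choose $\kappa\ge K$ and a power of two $R\le R_0/8$, with $\kappa$ and $1/R$ at most polylogarithmic in $N$. Put $\varepsilon=\kappa a/R=o(1)$. Define
$$g_1=g_0\vee\big(f+\varepsilon(R-|\cdot|)\big)\quad\text{on }B(2R),$$
and $g_1=g_0$ elsewhere. By Step 1 the two definitions agree on the boundary, so $g_1\in\mathcal G$. On $B(R)$, $g_1$ is a cone of slope $1-\varepsilon$. On $B(2R)$,
$$g_1-g_0=\varepsilon(R-|\cdot|)_++u-u\wedge\varepsilon(|\cdot|-R)_+.$$
The first term is deterministic, so its contribution to $Z$ is $O_P(\sqrt N\kappa a)$. This is negligible because $\sqrt Na$ grows polynomially. The other two terms are at most $Ka$, and the observation above applies to them. With probability tending to one,
$$|Z(g_1-g_0)|\le CR^{d-\gamma}Na^2.$$

*Step 3: fit the noise.* Put $h=N^{-1/d}\varepsilon^\gamma$, so that $h/\varepsilon\le a=o(R)$. Consider the bumps
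$$\phi_i(s)=\tfrac14\Big(h-\varepsilon\big||s|-\rho_i\big|-\sqrt\varepsilon R\,|\theta(s)-\theta_i|\Big)_+.$$
Each has support of volume $\asymp h^d\varepsilon^{-(d+1)/2}=1/N$. Taking a grid of radii and a separated set of directions, we can place $\asymp NR^d$ bumps with disjoint supports in $\{R/2<|s|<R\}$.

For any signs, $g_2=g_1+\sum_i\pm\phi_i$ belongs to $\mathcal G$. Indeed, on each support,
$$|\nabla g_2|^2\le(1-3\varepsilon/4)^2+\varepsilon/4\le1.$$
Choose the sign of $Z(\phi_i)$ for the $i$th bump. With probability at least $c$, its support contains exactly one observation and $\phi_i\ge h/8$ there. Thus $\sum_i|Z(\phi_i)|$ has mean at least $cNR^dh$. By the Efron–Stein inequality, its variance is at most $CNR^dh^2$. So, with probability tending to one,
$$Z(g_2-g_1)\ge cNR^dh=cR^{d-\gamma}Na^2\kappa^\gamma/\lambda.$$

Both $g_0$ and $g_2$ are within $C\kappa a$ of $f$ on $B(2R)$. By (A.3),
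$$\Delta(g_0)\ge\ell(g_2)-\ell(g_0)\ge R^{d-\gamma}Na^2\big(c\kappa^\gamma/\lambda-C-C\kappa^2R^\gamma\big).$$
Take $\kappa$ to be a large constant times $\lambda^{1/\gamma}$, and let $R$ be the largest power of two at most $\kappa^{-2/\gamma}$. Then
$$\Delta(g_0)\ge c\lambda^{-2(d-\gamma)/\gamma^2}Na^2.$$
For $d\ge3$ this is $c\underline Q_N$. For $d=2$ it is $cN^{1/5}(\log N)^{-128/45}\ge c\underline Q_N$. ∎

*Proof of Theorem 1(b).* Choose a power of two $R_0\le1/8$ such that the balls $B(S_m^\star,4R_0)$ are disjoint and contained in $\mathcal S$. By analyticity, there is $A$ with $|A_m-1/2|\le R_0$ such that each $w_m$ either is nonzero at $A$ or vanishes identically. Let $\sigma_m$ be the sign of $w_m(A)$, taking $\sigma_m=1$ in the second case. Define
$$f^\circ(s)=A_m+\sigma_m|s-S_m^\star|\qquad\text{on }B(S_m^\star,R_0).$$
This is 1-Lipschitz on the union of the balls. Extend it and truncate to obtain $f^\circ\in\mathcal F_1$.

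Suppose $\beta(g)=\beta(f^\circ)$. If $\Delta(g)>\Lambda$, the required bound already holds. Otherwise $g$ is uniformly close to $f^\circ$ by Lemma A.2. If $\sigma_m(g(S_m^\star)-A_m)>0$ for every $m$, the mean value theorem would give $\beta(g)>\beta(f^\circ)$. Hence $\sigma_m(g(S_m^\star)-A_m)\le0$ for some $m$.

Proposition B.3 holds at all targets simultaneously, after replacing $(Y,f,g)$ by $(1-Y,1-f,1-g)$ where $\sigma_m=-1$. It gives $\Delta(g)\ge c\underline Q_N$. ∎

## C Proofs of Theorem 2(a) and Theorem 3

From now on $f\in\mathcal F_{L_0}$ with $L_0<1$. Put $\eta=(1-L_0)/2$, and let $d_\star(s)$ be the distance from $s$ to the nearest target. The next lemma uses local perturbations in the manner of Schmidt-Hieber and Zamolodtchikov (2022).

**Lemma C.1.** Let $r\le\rho=\rho_N\to0$. For each $\epsilon>0$ there is $K$ such that, uniformly in $f$, with probability at least $1-\epsilon$:

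(i) every $g\in\mathcal G$ with $\Delta(g)\le N\rho^{d+2}$ satisfies $|g-f|\le K\rho+\eta d_\star$;

(ii) some $u\in\mathcal G$ equals $f$ on $\{d_\star\le\rho\}$ and has $\Delta(u)\le KN\rho^{d+2}$.

*Proof.* Fix a target $x$ and a small constant $c'$. By Lemma A.1 and Markov's inequality, with probability at least $1-C/K^2$,
$$W_x(R)\le c'NR^{d+2}\quad\text{for all }R=2^jK\rho\le4/\eta,\ j\ge0.$$

Suppose the maximum of $g-f-\eta|\cdot-x|$ exceeds $K\rho$ and is attained at $s_0$. Put $H=(g-f)(s_0)$ and $v=(g-f(s_0)-|\cdot-s_0|)_+$. Maximality and the Lipschitz bound on $f$ give
$$v(s_0)=H,\qquad v\le(H-\eta|\cdot-s_0|)_+,\qquad|s_0-x|\le H/\eta.$$
So $v$ vanishes outside $B(x,2H/\eta)$. Also $g-v\in\mathcal G$ lies between $f$ and $g$. For small $c'$, (A.1) and (A.4) give
$$\Delta(g)\ge\tfrac12\|v\|_N^2-Z(v)\ge cNH^{d+2}.$$
For large $K$ this exceeds $N\rho^{d+2}$. Repeating the argument for $f-g$ and for each target proves (i).

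For (ii), let $u$ be $\hat g$ clipped to the range $f\pm2\eta(d_\star-\rho)_+$. Then $u\in\mathcal G$. By (i), $\hat g-u$ is supported in disjoint balls of radius $O(\rho)$ about the targets. By (A.1), $\Delta(u)\le Z(\hat g-u)$. Apply Lemma A.1 and Markov's inequality, and enlarge $K$. ∎

Taking $\rho=r$ in (ii) proves Theorem 2(a).

The map $\tau_p$ is Lipschitz on $[1/8,7/8]^M$. Therefore (A.2) and (A.4) show that, on $\mathcal E$ and for $c_N=o(N)$,
$$\sup_{b\in I_N(c_N)}|b-\hat\beta|\le C\big((c_N+1)/N\big)^{1/(d+2)}.\tag{C.1}$$

*Proof of Theorem 3.* The upper bound is (C.1). For the lower bound, take $u$ from Lemma C.1 with $\rho=\max\{r,(c_N/N)^{1/(d+2)}\}$. Let $x$ be a target at which $|w_m|$, evaluated at $f$, is largest. By compactness, this value is bounded below uniformly in $f$.

The function $u'=u+\eta(\rho-|\cdot-x|)_+$ belongs to $\mathcal G$. By (A.3) and Chebyshev's inequality, both $u$ and $u'$ have deficit at most $K'N\rho^{d+2}$ with the required probability. For a small constant $t>0$, concavity shows that $(1-t)\hat g+tu$ and $(1-t)\hat g+tu'$ have deficit at most $c_N/2$. Their target values are within $o(1)$ of those of $f$, and differ only at $x$, by $t\eta\rho$. Their coefficients therefore differ by at least $c\rho$. ∎

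## D Proof of Theorem 2(b) and (c)

We show that the fit barely responds to a change in $f$ on a scale slightly below $r$. Fix a target $x$ and a smooth $\Phi$ supported in the unit ball, with $\partial_1\Phi(0)=1$. For $\delta\in(0,1)$, put
$$\rho=\delta r,\qquad\phi(s)=\rho\,(\partial_1\Phi)((s-x)/\rho).$$
We couple different surfaces by using the same locations and setting $Y_n=1\{U_n\le f(S_n)\}$, with the same independent uniform variables $U_n$.

**Proposition D.1.** For all $\vartheta,\epsilon>0$ there is $\delta$ with the following property for large $N$. If $|t|\le1$ and $f,f+t\phi\in\mathcal F_{L_0}$, the corresponding fits $\hat g,\hat g'$ satisfy
$$\mathbb P(\|\hat g'-\hat g\|_\infty>\vartheta\rho)\le\epsilon.$$

*Proof of Theorem 2(b) and (c), given Proposition D.1.* By shrinking toward $1/2$, choose $f_0\in\mathcal U$ with Lipschitz constant below $L_0$ and range inside $(1/4,3/4)$. Choose a target $x$ with $w_m\ne0$ at $f_0$. The Lipschitz constant of $\phi$ does not depend on $\rho$. So for some $t_0\in(0,1]$, the surfaces $f_i=f_0+it_0\phi/k$, $1\le i\le k$, lie in $\mathcal U$ for large $N$.

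Their coefficients are at least $4\sigma\rho$ apart, where $\sigma>0$ depends on $k$ but not on $\delta$. Hence, for some $i$, the estimate computed under $f_0$ lies at distance less than $2\sigma\rho$ from $\beta(f_i)$ with probability at most $1/k$. Take $k$ large, and apply Proposition D.1 with a small $\vartheta$. We obtain
$$\mathbb P_{f_i}(|\hat\beta-\beta(f_i)|>\sigma\rho)\ge1-\epsilon/2.$$
On this event and $\mathcal E$, any $g$ with $\beta(g)=\beta(f_i)$ has $\|g-\hat g\|_\infty\ge cr$. By (A.2) and (A.4), $\Delta(g)\ge cq_N$. This proves (b).

For (c), let $\omega_N=o(r)$ be the right side of (C.1), and define
$$\mathcal O_j=\bigcup_{N\ge j}\big\{f\in\mathcal F_{L_0}:\mathbb P_f(|\hat\beta-\beta(f)|>\omega_N)>1-1/j\big\}.$$
For fixed $N$, the law of the data is continuous in $f$ in total variation, and $\beta$ is continuous. So $\mathcal O_j$ is open. It is dense by (b). Baire's theorem makes $\bigcap_j\mathcal O_j$ a dense $G_\delta$, and (C.1) gives the claim on this set. ∎

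### D.1 Proof of Proposition D.1 for $d\ge3$

Absorb $t$ into $\Phi$ and $\phi$. Let $V^0,V^+,V^-$ be the maximal log-likelihoods under $f$, $f+\phi$ and $f-\phi$. We bound
$$\Sigma=\mathbb EV^++\mathbb EV^--2\,\mathbb EV^0$$
using two different couplings. Each $V$ lies in $[-N\log2,0]$, so the complement of $\mathcal E$ contributes $o(1)$.

**Moving the Locations.** Opposite displacements cancel to first order, a device familiar from Mermin–Wagner arguments (Pfister, 1981). The function $\phi$ integrates to zero along every line parallel to the first axis. On each such line, move the successes by the increasing map that carries the density $f$ to $f\pm\phi$. Move the failures in the same way from $1-f$ to $1-f\mp\phi$. The resulting samples have the laws associated with $f\pm\phi$.

A success at $s$ moves to the point $s^\pm$ on its line that solves
$$\int_{s_1}^{s_1^\pm}f=\mp\rho^2\Phi((s^\pm-x)/\rho).$$
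This equation and its analogue for failures show that points outside $B(x,\rho)$ stay fixed. Points inside satisfy $S_n^\pm=S_n\pm T_n+O(\rho^3)$, with $|T_n|\le C\rho^2$.

Let $z_n$ be the derivative of the $n$th summand of $\ell$ at $\hat g(S_n)$. On $\mathcal E$, we have $|z_n|\le8$ and the constraints $0\le g\le1$ are inactive. So $\hat g$ maximizes $\sum_nz_ng(S_n)$ over all 1-Lipschitz $g$, and $\sum_nz_n=0$. Kantorovich–Rubinstein duality gives a coupling $\pi$ of the positive and negative parts of $z$ with
$$\sum_nz_n\hat g(S_n)=\sum_{i,j}\pi_{ij}|S_i-S_j|.$$
Bounding each summand of the log-likelihood by its tangent line gives
$$V^\pm\le V^0+\sum_{i,j}\pi_{ij}\big(|S_i^\pm-S_j^\pm|-|S_i-S_j|\big).$$

Let $\mathsf d_n$ be the distance from $S_n$ to its nearest training neighbor. Since $|y+y'|+|y-y'|-2|y|\le|y'|^2/|y|$,
$$V^++V^--2V^0\le C\sum_{S_n\in B(x,\rho)}(\rho^4/\mathsf d_n+\rho^3).$$
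The bound $\mathbb P(\mathsf d_n\le y\mid S_n)\le CNy^d$ implies $\mathbb E[1/\mathsf d_n\mid S_n]\le CN^{1/d}$. As $\rho^2N^{1/d}=\delta^2$,
$$\Sigma\le(C\delta^2+o(1))N\rho^{d+2}.\tag{D.1}$$

**Changing the Labels.** Now use the coupling through the $U_n$. It satisfies
$$\mathbb E[Y_n^++Y_n^--2Y_n\mid S,Y]=-|\phi(S_n)|\xi_n.$$
Evaluate both perturbed likelihoods at $\hat g$, and apply (A.2) to the sample from $f+\phi$. This gives
$$\Sigma\ge\mathbb E\Big[1_{\mathcal E}\Big(\tfrac12\|\hat g'-\hat g\|_N^2-Z(|\phi|\operatorname{logit}\hat g)\Big)\Big]-o(1).$$
On $\mathcal E$, the function $|\phi|(\operatorname{logit}\hat g-\operatorname{logit}\hat g(x))$ is $C\rho$-Lipschitz and supported in $B(x,\rho)$. The expected absolute value of the $Z$ term is therefore at most
$$C\rho\,\mathbb EW_x(r)+C\,\mathbb E|Z(|\phi|)|\le C\rho q_N+C\sqrt{q_N}=o(N\rho^{d+2}).$$
Together with (D.1), this gives $\mathbb E[1_{\mathcal E}\|\hat g'-\hat g\|_N^2]\le(C\delta^2+o(1))N\rho^{d+2}$. Markov's inequality and (A.4) finish the proof for small $\delta$. ∎

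### D.2 Proof of Proposition D.1 for $d=2$

In the plane, the preceding argument misses the logarithm. We instead show that a surface with small deficit must have slope close to one on most of a small square. We use the lower bound of Ajtai, Komlós and Tusnády (1984): for $n\ge2$ independent uniform points in the unit square, the expected 1-Wasserstein distance between their empirical measure and the uniform measure is at least $c\sqrt{\log n/n}$.

**Lemma D.2.** For all $\sigma,\epsilon>0$ there is $c_*>0$ with the following property. Fix any $\zeta\in(0,1/4]$, and let $Q$ be the square centered at $x$ with side $R=\zeta r$. For large $N$, uniformly in $f\in\mathcal F_{L_0}$, with probability at least $1-\epsilon$, every $g\in\mathcal G$ satisfies
$$\int_Q(1-|\nabla g|)\ge\sigma R^2\quad\Longrightarrow\quad\Delta(g)\ge c_*Nr^2R^2.$$

*Proof.* We smooth $g$ at a scale where smoothing is cheap, and then use its unused slope to fit the noise. Fix an integer $J\ge10$. For $1\le j\le J+1$, put
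$$\kappa_j=J^{-j},\qquad h_j=N^{-1/2+\kappa_j},\qquad\mu_j=R^2\sqrt{\kappa_jN\log N}=\sqrt{\kappa_j}\,Nr^2R^2.$$
Let $\chi$ be smooth with values in $[0,1]$, equal to one on $B(x,R)$ and supported in $B(x,2R)$. Take its $i$th derivatives to be $O(R^{-i})$. Set
$$G=\chi\cdot(g-g(x)),\qquad\psi_j=P_{h_j}G-G.$$

*Step 1: smoothing is cheap for some $j$.* Put $h=N^{-1/2}$. Replacing $G$ by $P_hG$ changes $Z(\psi_j)$ by at most $C\sqrt NR^2=o(\mu_j)$. With $\nu$ as in Lemma A.1, consider the integral of
$$|\tilde\nu(\omega)|^2\,|1-\tilde\varrho(h_j\omega)|^2\,|\tilde\varrho(h\omega)|^2\,|\omega|^{-2}.$$
Let $A_{j1}^2$, $A_{j2}^2$ and $A_{j3}^2$ be its values over $|\omega|\le1/h_j$, over $1/h_j<|\omega|\le1/h_{j+1}$, and over $|\omega|>1/h_{j+1}$. Since $\mathbb E|\tilde\nu|^2\le CNR^2$, their expectations are at most
$$CNR^2,\qquad CNR^2\kappa_j\log N,\qquad CNR^2(1+\kappa_{j+1}\log N).$$

Let $E_j^2$ be the integral of $|\omega|^2|\tilde G|^2$ over the middle band. These bands are disjoint, so $\sum_jE_j^2\le C\|\nabla G\|_2^2\le CR^2$. Parseval's identity gives
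$$|Z(\psi_j)|\le CR(A_{j1}+A_{j3})+CE_jA_{j2}+o(\mu_j).$$
Divide by $\mu_j$, average over $j\le J$, and apply Cauchy–Schwarz in $j$ to the terms $E_jA_{j2}$. This yields
$$\mathbb E\Big[1_{\mathcal E}\sup_{g\in\mathcal G}\min_{j\le J}|Z(\psi_j)|/\mu_j\Big]\le CJ^{-1/2}+o(1).\tag{D.2}$$

*Step 2: fit the noise.* For each $j\le J$, partition $Q$ into squares $T$ of side $l\sim N^{-1/2+\kappa_j/2}$. Let $W_T$ be the maximum of $Z$ over 1-Lipschitz functions vanishing outside $T$, attained at $v_T$. We claim that
$$\mathbb EW_T\ge cl^2\sqrt{\kappa_jN\log N}.$$

Symmetrization and $|\xi_n|\ge1$ let us replace the $\xi_n$ by independent random signs, losing a factor of two. Let $T'$ be the concentric square of side $l/4$. Every 1-Lipschitz function on $T'$ that vanishes at the center extends to one that vanishes outside $T$. By Jensen's inequality, we may discard the observations outside $T'$. Given that $T'$ contains $n$ observations, symmetrization and the Ajtai–Komlós–Tusnády bound make the expected supremum at least $cl\sqrt{n\log n}$. The claim follows because $n\asymp Nl^2\asymp N^{\kappa_j}$ with high probability.

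Efron–Stein gives $\operatorname{Var}W_T\le CNl^4$. Hence $\sum_T|W_T-\mathbb EW_T|=O_P(\sqrt NR^2)=o_P(\mu_j)$.

On $Q$ we have $g+\psi_j=P_{h_j}g$, whose gradient varies by $O(l/h_j)=o(1)$ on each $T$. Put $\sigma_T=1-\sup_T|\nabla P_{h_j}g|\in[0,1]$. Since $|\nabla P_{h_j}g|\le P_{h_j}|\nabla g|$ and $h_j=o(R)$, the hypothesis on $g$ gives $\sum_T\sigma_Tl^2\ge(\sigma-o(1))R^2$. So, with probability tending to one, the function $\psi_j'=\sum_T\sigma_Tv_T$ satisfies $Z(\psi_j')\ge2c_1\sigma\mu_j$ for all such $g$ and all $j\le J$.

Neither $c_1$ nor the constant in (D.2) depends on $J$ or $\zeta$. Choose $J=J(\sigma,\epsilon)$ large and apply Markov's inequality to (D.2). With probability at least $1-\epsilon/2$, each such $g$ has an index $j$ for which $\psi=\psi_j+\psi_j'$ satisfies
$$Z(\psi)\ge c_1\sigma\mu_J.$$

*Step 3: restore the constraint.* We may assume $\Delta(g)\le q_N$. Apply Lemma C.1 at radius $r$, with failure probability $\epsilon/4$. It gives $|g-f|=O(r)$ on $B(x,r)$. The function $\psi$ is supported in this ball and has size $O(h_1)=o(r)$. So (A.3) gives
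$$\ell(g+\psi)\ge\ell(g)+Z(\psi)-o(q_N).$$

On $Q$, we have $|\nabla(g+\psi)|\le1$ by construction. Elsewhere $\psi=\psi_j$, and
$$\nabla(g+\psi_j)=(1-\chi)\nabla g+P_{h_j}(\chi\nabla g)+(P_{h_j}-I)\big((g-g(x))\nabla\chi\big).$$
This has norm at most $1+Ch_1/R$ on $B(x,r)$, and at most one outside.

The function $u$ of Lemma C.1(ii) has slope at most $L_0<1$ on $B(x,r)$. Hence $(1-t)(g+\psi)+tu\in\mathcal G$ for some $t=O(h_1/R)=o(1)$. Concavity and $\Delta(u)=O(q_N)$ imply $\ell(g+\psi)\le\max_{\mathcal G}\ell+o(q_N)$. Therefore $\Delta(g)\ge c_1\sigma\mu_J-o(q_N)$. The lemma follows with $c_*=\min\{1,\frac12c_1\sigma J^{-J/2}\}$. ∎

*Proof of Proposition D.1 for $d=2$.* Put $v=\hat g'-\hat g$ and $H=\max_{B(x,\rho)}|v|$. With probability tending to one, $\mathcal E$ holds for both samples and at most $CN\rho^3$ labels differ, all inside $B(x,\rho)$. We compute deficits in the sample from $f$. Since $\hat g'$ maximizes the other likelihood,
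$$\tfrac12\|v\|_N^2\le\Delta(\hat g')\le\sum_n(Y_n'-Y_n)(\operatorname{logit}\hat g'-\operatorname{logit}\hat g)(S_n)\le CN\rho^3H.$$
By (A.4), $H\le\|v\|_\infty\le C(\rho^3H)^{1/4}+Cb_N$. Thus $H\le C\rho$ and $\Delta(\hat g')\le C_2N\rho^4$, with constants independent of $\delta$. The same inequality shows that it suffices to prove $H\le\vartheta'\rho$ for a small $\vartheta'\le1$ depending on $\vartheta$.

Suppose $H>\vartheta'\rho$, and let $Q$ be the square centered at $x$ with side $K\rho$. By (A.4), the mean of $|v|$ on $Q$ is at most $C\rho/K+Cb_N$. This is at most $\vartheta'\rho/4$ for a large $K=K(\vartheta')\ge4$. But $|v|\ge\vartheta'\rho/2$ on a disc of radius $\vartheta'\rho/4$ inside $Q$. Poincaré's inequality gives $\int_Q|\nabla v|^2\ge8\sigma|Q|$ for some $\sigma=\sigma(\vartheta')>0$.

For $g=(\hat g+\hat g')/2$, the parallelogram identity gives $1-|\nabla g|\ge|\nabla v|^2/8$. Apply Lemma D.2 with $\zeta=K\delta\le1/4$ and failure probability $\epsilon/2$. Together with concavity, it gives
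$$c_*Nr^2K^2\rho^2\le\Delta(g)\le\tfrac12C_2N\rho^4.$$
This says $\delta^2\ge2c_*K^2/C_2$. None of these constants depends on $\delta$, so a small enough $\delta$ gives a contradiction. ∎
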